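# The Price of Maximum Likelihood for Offline RL in Low-rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a maximum likelihood (MLE) oracle replace the search over a version space in offline reinforcement learning? For low-rank MDPs, Rep-LCB (Uehara, Zhang and Sun, 2021) shows that it can when the behavior policy takes every action with probability at least $1/\omega$. It pays a factor $\omega^2$ in samples, whereas version space algorithms do not depend on $\omega$. We determine the true price. With $Q$ oracle calls, the number of samples needed to compete with all policies of concentrability $C$ is

$$\widetilde\Theta\left(\frac{CL}{(1-\gamma)\epsilon^2}\Big(1+\omega\min\Big\{1,\frac{\epsilon L}{\ln Q}\Big\}\Big)\right),$$

where $L$ is the log-size of the model class and the rank is at most $L/\epsilon$. Our algorithm, Rep-Refit, adds simulated failures to the dataset and refits the model. For small $\epsilon$ it attains the information-theoretic optimum with polynomially many calls, while every efficient method that fits only logged transitions loses a factor $\omega$. The remaining dependence on $\omega$ is computational. Assuming one-way functions, there is a rank-4 class on which MLE and online RL take polynomial time, but offline RL under single-policy coverage does not.

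## 1 Introduction

A central aim of representation learning in RL is to reduce decision making to supervised learning. Version space algorithms use few samples, but they optimize over all models that fit the data. One would like the same guarantees from an algorithm that only maximizes likelihood and computes inside the fitted model.

Uehara, Zhang and Sun (2021) pursued this aim for low-rank MDPs, both online and offline. The online question has since been settled: Huang and Cheng (2026) show that an MLE oracle achieves the minimax sample complexity up to logarithms.

The offline question has a different character. The version space algorithm CPPO (Uehara and Sun, 2021) competes with any policy that the data covers. The oracle-efficient Rep-LCB also needs the unknown behavior policy to take *every* action with probability at least $1/\omega$, including actions that no good policy takes. Its guarantee deteriorates as the behavior policy learns to avoid mistakes, and it is vacuous for a deterministic expert. We ask how much of this loss is forced by the oracle.

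Table 1 gives the answer. Throughout, $H=1/(1-\gamma)$ and $d$ is the rank.

| Method | Access to the model class | Samples |
|---|---|---|
| CPPO | version space | $O(H^2CL/\epsilon^2)$ |
| Rep-LCB | one MLE call | $O(H^4d^4\omega^2C^\star L/\epsilon^2)$ |
| This work | unrestricted | $\Theta(HCL/\epsilon^2)$ |
| This work | polynomially many MLE calls, logged transitions only | $\widetilde\Theta(HC\omega L/\epsilon^2)$ |
| This work | polynomially many MLE calls, any data | $\widetilde\Theta(HCL/\epsilon^2+HC\omega L^2/\epsilon)$ |

*Table 1. Values lie in $[0,1]$. The last row is stated for $\epsilon\le1/L$, and Section 5 gives the range in which the bounds match. $C^\star\le C$ is the relative condition number. Appendix D improves on Rep-LCB in terms of $C^\star$ too.*

**Our contributions.**

1. We show that ordinary MLE, run on the logged data together with simulated failures, implements pessimism. The resulting algorithm is minimax optimal for small $\epsilon$. Its leading term contains neither $\omega$ nor $d$, and it does not model the behavior policy.
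2. We prove a matching unconditional lower bound for all algorithms that access the class through an MLE oracle. A second bound shows that synthetic data is necessary: penalties, bootstrapped ensembles and reweighting all lose a factor $\omega$.
3. We give an explicit class on which offline RL is cryptographically hard although online exploration is easy.

## 2 Related Work

**Online setting.** The MLE oracle for low-rank MDPs comes from Flambe (Agarwal et al., 2020). Its sample complexity was improved by Uehara, Zhang and Sun (2021), Cheng et al. (2023), and Huang and Cheng (2026). Huang et al. (2026) replace planning by policy evaluation, as we do. Golowich et al. (2024) and Rohatgi and Foster (2025) separate exploration from regression cryptographically. The former also reduce offline RL to regression under *all-policy* coverage.

**Offline setting.** Sharp horizon dependence is known for tabular MDPs (Li et al., 2022) and for version space methods (Wang et al., 2024). Practical model-based methods penalize rewards using ensembles fitted to logged data (Yu et al., 2020; Kidambi et al., 2020), or train an adversarial model by gradient steps (Rigter et al., 2022). We know of no earlier lower bound for offline RL with an MLE oracle.

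Several ingredients are borrowed. Value-biased likelihoods go back to Kumar and Becker (1982), and reward-weighted likelihoods to Dayan and Hinton (1997). Our outer loop is the pessimistic actor-critic of Xie et al. (2021) and Zanette et al. (2021). Filtering by estimated occupancies appears in Liu et al. (2020) and Huang, Chen and Jiang (2023).

In classification under covariate shift, Goldwasser et al. (2020) run ERM on synthetically labeled points, and Kalai and Kanade (2021) relate that problem to reliable learning. Hiding a cryptographic key in rare examples is an idea of Decatur et al. (1999).

## 3 Preliminaries

The state space $\mathcal S$ is countable and the action space $\mathcal A$ is finite. The discount $\gamma$, the initial distribution $d_0$ and the reward $r:\mathcal S\times\mathcal A\to[0,1-\gamma]$ are known. We write $V^\pi_P\in[0,1]$ for the value of $\pi$ under the kernel $P$, and $d^\pi_P$ for its normalized discounted occupancy. The subscript is omitted for the true kernel $P^\star$.

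We write $p(u)=\mathbb E_p u$ and $u(s,\pi)=\mathbb E_{a\sim\pi(s)}u(s,a)$. The squared Hellinger distance is $\mathrm{hel}(p,q)=\sum(\sqrt p-\sqrt q)^2$, and $\mathrm{TV}^2\le\mathrm{hel}$. The constants $c,c_1,c_2$ are universal.

**Definition (Low-rank MDP).** A kernel has rank at most $d$ if $P(s'|s,a)=\mu(s')^\top\phi(s,a)$ for some maps $\mu,\phi$ into $\mathbb R^d$.

We assume that $P^\star$ belongs to a finite class $\mathcal M$ of such kernels. Our upper bounds need no norm conditions. In our lower bounds, $\phi(s,a)$ and the coordinates of $\mu$ are probability distributions, so the usual norm conditions hold.

**Offline learning.** The dataset $\mathcal D$ consists of $n$ independent triples with $(s_i,a_i)\sim\rho=d^{\pi_b}$ and $s_i'\sim P^\star(\cdot|s_i,a_i)$. The stationary behavior policy $\pi_b$ is unknown and satisfies $\pi_b(a|s)\ge1/\omega$. Let $\Pi_C$ be the set of all policies, possibly history-dependent, with $d^\pi(s,a)\le C\rho(s,a)$ everywhere. An output $\hat\pi$ *succeeds* if

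$$V^{\hat\pi}\ge \sup_{\pi\in\Pi_C}V^\pi-\epsilon .$$

**Computational oracles.** Given a finite multiset of triples, the oracle $\mathrm{MLE}$ returns a model in $\mathcal M$ maximizing $\sum\ln P(s'|s,a)$. Ties may be broken arbitrarily. We write $\ell(P)$ for the log-likelihood of $\mathcal D$.

We assume that we can sample from a returned model, evaluate its factors, and evaluate policies in it exactly. The last operation takes the place of the known-model planner in Rep-LCB. It amounts to solving a $d\times d$ linear system whose entries are integrals against the known model.

## 4 Pessimism by Maximum Likelihood

### 4.1 Algorithm

Fix a policy $\pi$ and a set of states $U$. A *trial* of $(\pi,U)$ in the model $P$ starts at $s\sim d_0$ and repeats the following steps.

1. If $s\in U$, stop and fail. Otherwise draw $a\sim\pi(s)$.
2. With probability $1-\gamma$, stop. In this case succeed with probability $Hr(s,a)$, and fail otherwise.
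3. If the trial has not stopped, draw $s'\sim P(\cdot|s,a)$, record $(s,a,s')$, and move to $s'$.

Let $J(P)$ be the probability of success. Then $J(P)\le V_P^\pi$, and $J(P)=\mathbb E_{d_0}f(s,\pi)$, where $f$ is the bounded solution of

$$f(s,a)=\mathbf 1\{s\notin U\}\big(r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}f(s',\pi)\big).\tag{1}$$

The algorithm has a parameter $k\in[1,L]$ that trades oracle calls for samples. Set

$$L=\ln\frac{8|\mathcal M|}{\delta},\quad B=12C,\quad \kappa=\frac\epsilon4,\quad m=\Big\lceil\frac{180L}\epsilon\Big\rceil,\quad \psi(x)=x-\kappa x^2,$$

$$T=\Big\lceil\frac{72H^4\ln|\mathcal A|}{\epsilon^2}\Big\rceil,\quad \eta=\frac1{3H}\sqrt{\frac{8\ln|\mathcal A|}T},\quad R=\Big\lceil4e^{8k}\ln\frac{2T}\delta\Big\rceil .$$

> **Algorithm 1: Rep-Refit**
>
> Compute $\hat P=\mathrm{MLE}(\mathcal D)$ and $\hat\rho=(1-\gamma)d_0+\frac\gamma n\sum_i\hat P(\cdot|s_i,a_i)$. Let $\pi_1$ be uniform.
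>
> For $t=1,\dots,T$:
>
> 1. Let $\hat d_t=d_{\hat P}^{\pi_t}$ and $U_t=\{s:\hat d_t(s)>B\hat\rho(s)\}$. Let $J_t$ be the success probability for $(\pi_t,U_t)$.
> 2. Repeat $R$ times: run $m$ trials of $(\pi_t,U_t)$ in $\hat P$, collect the transitions $\mathcal F$ of the *failed* trials, and compute the candidate $\mathrm{MLE}(\mathcal D+\mathcal F)$.
> 3. Among these candidates and $\hat P$, let $P_t$ minimize $mJ_t(P)-\ell(P)$.
> 4. Let $f_t$ solve (1) for $(\pi_t,U_t,P_t)$. Let $g_t$ be the action-value function of $\pi_t$ in $\hat P$ with reward $-\mathbf 1\{s\in U_t\}$.
> 5. Set $u_t=\psi(f_t)+\psi(g_t)$ and $\pi_{t+1}(a|s)\propto\pi_t(a|s)e^{\eta u_t(s,a)}$.
>
> Return the uniform mixture $\hat\pi$ of $\pi_1,\dots,\pi_T$.

No step enumerates states. Each of $f_t$, $g_t$ and $\hat d_t$ is described by one vector in $\mathbb R^d$. For example, $\hat d_t(s)=(1-\gamma)d_0(s)+\gamma\hat\mu(s)^\top\mathbb E_{\hat d_t}\hat\phi$. The algorithm makes $1+TR$ MLE calls, each of expected size at most $n+mH$. For $k=1$ these quantities are polynomial.

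### 4.2 Analysis

**Theorem 1 (PAC bound for Rep-Refit).** *Let $0<\epsilon\le1-\gamma$ and $0<\delta<1$. Rep-Refit succeeds with probability at least $1-\delta$ if*

$$n\ge cHC\left[\frac L{\epsilon^2}\Big(1+\omega\min\Big\{1,\frac{\epsilon L}k\Big\}\Big)+\frac{d\ln(3n)}\epsilon\right].\tag{2}$$

*Two variants have the same guarantee:*

- *With $R=0$, so that there is one MLE call, it suffices that (2) holds with the minimum replaced by $1$.*
- *With $U_t=\emptyset$ and Step 3 minimizing over all of $\mathcal M$, it suffices that $n\ge cHCL/\epsilon^2$.*

Thus polynomially many calls match the rate of exhaustive search, up to a constant, once $\epsilon\le1/(\omega L)$ and $\epsilon\le L/(d\ln 3n)$.

**Highlight of the analysis.** We would like to minimize $mJ(P)-\ell(P)$ over $\mathcal M$, but this is not a likelihood. The next lemma shows that the oracle can nevertheless find a model that does almost as well on it as $P^\star$.

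**Lemma 2 (Refitting on failures).** *Fix $\mathcal D,\pi,U$. Let $h$ be the squared Hellinger distance between the laws of a trial in $\hat P$ and in $P^\star$. If $mh\le k$, then with probability at least $e^{-8k}/4$ a candidate $\tilde P$ from Step 2 satisfies*

$$mJ(\tilde P)-\ell(\tilde P)\le mJ(P^\star)-\ell(P^\star)+41L .$$

A model can gain likelihood on simulated failures only by making failure more probable. Conversely, a model close to $\hat P$ gains about as much likelihood as it adds failure probability. We need this converse only for $P^\star$.

The sets $U_t$ provide the required closeness, with $h\lesssim HC\omega L/n$. Since Lemma 2 needs $h$ of order $\epsilon$ rather than $\epsilon^2$, the factor $\omega$ moves to a $1/\epsilon$ term. Low rank ensures that covered policies rarely enter $U_t$. Finally, the curvature of $\psi$ absorbs the variance of the critic, which yields the optimal dependence on $H$.

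## 5 Limits of Maximum Likelihood

A *$Q$-call algorithm* accesses $\mathcal M$ only through at most $Q$ MLE calls, each on at most $Q$ triples. The calls may be adaptive and the triples arbitrary. The algorithm sees each returned model in full, and its other computation is unlimited.

**Theorem 3 (Lower bounds).** *Let $\gamma\ge1/2$, $4\le C\le\omega<\infty$, $\epsilon\le10^{-3}$, $Q\ge\max\{n,1/\epsilon\}$ and $L\ge c_1\ln Q\ln(n/\epsilon)$. In each case below, the algorithm fails with probability at least $1/3$ on some instance with two actions, $\ln|\mathcal M|\le L$, $\pi_b\ge1/\omega$, and an optimal policy in $\Pi_C$.*

*(a) The algorithm is a $Q$-call algorithm and*

$$n\le c_2\frac{HC\omega L}{\epsilon^2}\min\Big\{1,\frac{\epsilon L}{\ln Q\,\ln(n/\epsilon)}\Big\}.$$

*(b) The algorithm is a $Q$-call algorithm that submits only triples from $\mathcal D$, with any multiplicities, and $n\le c_2HC\omega L/\epsilon^2$.*

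*(c) The algorithm is arbitrary and knows $\mathcal M$, and $n\le c_2HCL/\epsilon^2$.*

*The rank is at most $L/\epsilon$ in (a), and at most $4$ in (b) and (c).*

Take $\delta=1/4$ and $k\asymp\ln Q$ in Theorem 1. For rank at most $L/\epsilon$, the last term of (2) is dominated up to a logarithm. Theorems 1 and 3 then give the formula in the abstract throughout their common range, for every $Q$ above a fixed polynomial in the parameters.

The next theorem shows that the barrier persists when the class is explicit and MLE is an efficient program.

**Theorem 4 (Offline RL can be harder than online RL).** *Assume that one-way functions exist, and fix rational $\gamma,C,\epsilon$ as in Theorem 3. There are explicit classes $\mathcal M_b$ of rank at most $4$, with two actions and $2^b+1$ models, such that:*

1. *Exact MLE on every dataset, sampling, and optimal planning take polynomial time.*
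2. *A polynomial-time online learner finds an $\epsilon$-optimal policy with probability $1-\delta$ in $O(\ln(1/\delta)/\epsilon)$ episodes.*
3. *For any efficiently computable $\omega=\omega(b)\in[C,\infty]$, no $\mathrm{poly}(b)$-time offline learner with $n\le c_2HC\omega/\epsilon$ outputs an efficiently executable policy that succeeds with probability $3/4$ on every instance.*

For $\omega=\infty$, no polynomial-time offline learner exists, although $O(b)$ samples suffice for CPPO.

**Highlight of the analysis.** In the instances for Theorem 3(a), a risky action is slightly better than a safe one on a random half of the states, and slightly worse on the rest. The behavior policy errs with probability $1/\omega$. The learner can identify the good half only by making the oracle return $P^\star$.

A query with many synthetic transitions almost surely contains one that is impossible under $P^\star$. A query with few is fitted at least as well by a decoy that memorizes its most repeated transitions. Balancing the two cases gives the term $\omega L^2/(\epsilon\ln Q)$.

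## 6 Conclusion

An MLE oracle is as good as a version space for online RL in low-rank MDPs, but offline it has a price. Actions that the behavior policy rarely takes cost a factor $\omega$ if only logged data is fitted. Refitting on simulated failures moves this cost to a lower-order term, which no efficient use of the oracle can remove.

Our upper bound takes $C$ as an input and assumes $\epsilon\le1-\gamma$. The matching lower bound uses a rank that grows with $1/\epsilon$. At constant rank, Theorem 4 still gives a term $HC\omega/\epsilon$, but the correct power of $L$ in that term remains open.

## Appendix A. Proof of the guarantee for Rep-Refit

**Notation.** Define

$$\Delta_P(s,a)=\mathrm{hel}\big(P(\cdot|s,a),P^\star(\cdot|s,a)\big),\quad \Delta(P)=\mathbb E_\rho\Delta_P,\quad \bar\Delta_P(s)=\max_a\Delta_P(s,a).$$

Since $\pi_b\ge1/\omega$, we have $\rho(\bar\Delta_P)\le\omega\Delta(P)$. Let $\xi=12(L+d\ln 3n)/n$.

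**Lemma 5 (Concentration).** *With probability at least $1-\delta/2$, all of the following hold.*

*(a) $\ell(P)-\ell(P^\star)\le2L-n\Delta(P)$ for all $P\in\mathcal M$. In particular, $\Delta(\hat P)\le2L/n$.*

*(b) $\hat\rho(\bar\Delta_{\hat P})\le20\omega L/n$.*

*(c) $\rho(u)\le4\hat\rho(u)+\xi$ for all $u:\mathcal S\to[0,1]$.*

*Proof.* We use four events, each of which fails with probability at most $\delta/8$.

We have $\mathbb E\,e^{(\ell(P)-\ell(P^\star))/2}=(1-\Delta(P)/2)^n$. Markov's inequality and a union bound give (a). The same argument, conditioned on all the pairs $(s_i,a_i)$, gives $\sum_i\Delta_{\hat P}(s_i,a_i)\le2L$.

Define $\tilde\rho$ like $\hat\rho$, with $P^\star$ in place of $\hat P$. The pointwise inequality $p\le2q+2(\sqrt p-\sqrt q)^2$ shows that, for all $u:\mathcal S\to[0,1]$,

$$\hat\rho(u)\le2\tilde\rho(u)+4L/n,\qquad\tilde\rho(u)\le2\hat\rho(u)+4L/n.\tag{3}$$

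By the flow equation for $\rho$, the quantity $\tilde\rho(u)$ is an average of $n$ independent $[0,1]$ variables with mean $\rho(u)$. For fixed $u$, Chernoff's bound gives each of the following with probability at least $1-e^{-x}$:

$$\tilde\rho(u)\le2\rho(u)+x/n,\qquad\rho(u)\le2\tilde\rho(u)+2x/n .$$

Apply the first inequality with $x=L$ to $\bar\Delta_P/2$ for every $P\in\mathcal M$. With (3), this gives $\hat\rho(\bar\Delta_{\hat P})\le4\rho(\bar\Delta_{\hat P})+12L/n\le20\omega L/n$, which is (b).

The functions $(s,a)\mapsto\mathbb E_{P^\star(\cdot|s,a)}u$ lie in the sup-norm unit ball of a space of dimension at most $d$. Hence some $(3n)^d$ of them form a $1/n$-net. Apply the second inequality to the net with $x=L+d\ln3n$, omitting the deterministic term $(1-\gamma)d_0(u)$. Restoring that term gives $\rho(u)\le2\tilde\rho(u)+(2x+3)/n$ for all $u$. Now (3) gives (c). ∎

**Lemma 6 (Trials are close).** *On the event of Lemma 5, the squared Hellinger distance $h_t$ between trials of $(\pi_t,U_t)$ in $\hat P$ and in $P^\star$ is at most $200HB\omega L/n$.*

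*Proof.* In $\hat P$, the expected number of transitions recorded from $s$ is zero if $s\in U_t$. Otherwise it is at most $H\hat d_t(s)\le HB\hat\rho(s)$. By Lemma 9 in Appendix C, $h_t\le10HB\hat\rho(\bar\Delta_{\hat P})$. Apply Lemma 5(b). ∎

**Proof of Lemma 2.** Let $p_P$ be the law of a trial in $P$, including its outcome. Put $p=p_{\hat P}$ and $q=p_{P^\star}$. Let $\tau_1,\dots,\tau_m\sim p$ be the trials, and let $W_j$ indicate that $\tau_j$ fails.

The probability $p_P(\tau)$ is the product of the probabilities of the recorded transitions, times a factor independent of $P$. Hence $\tilde P$ maximizes $\ell(P)+\Lambda(P)$, where

$$\Lambda(P)=\sum_{j:W_j=1}\ln\frac{p_P(\tau_j)}{p(\tau_j)}.$$

*Upper bound for every model.* We have $\mathbb Ee^{\Lambda(P)}\le(J(\hat P)+1-J(P))^m$. By Markov's inequality and a union bound, except with probability $e^{-8k}/4$,

$$\Lambda(P)\le m\big(J(\hat P)-J(P)\big)+L+8k\quad\text{for all }P\in\mathcal M.\tag{4}$$

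*Lower bound for the true model.* Note that $h\le k/m\le1/8$. Let $Z=\sqrt{q(\tau)/p(\tau)}$ and $G=\{Z\ge1/2\}$. Then $\mathbb E(Z-1)^2\le h$, so $p(G^c)\le4h\le1/2$. All $m$ trials lie in $G$ with probability at least $(1-4h)^m\ge e^{-8k}$. Condition on this event, under which the trials remain independent.

Let $X=2W(Z-1)$. Since $\ln z\ge(z-1)-(z-1)^2$ for $z\ge1/2$,

$$\Lambda(P^\star)\ge\sum_jX_j-2\sum_j(Z_j-1)^2 .$$

Put $\alpha=J(\hat P)-J(P^\star)$. Before conditioning,

$$\mathbb EX=\sum_{\tau\text{ fails}}\big(q-p-(\sqrt p-\sqrt q)^2\big)(\tau)\ge\alpha-h.$$

Since $X\le0$ outside $G$ and $|\alpha-h|\le9/8$,

$$\mathbb E[X\mid G]\ge\frac{\alpha-h}{p(G)}\ge\alpha-10h.$$

Also $\mathbb E[(Z-1)^2\mid G]\le2h$, so $\sum_jX_j$ has conditional variance at most $8k$. By Chebyshev's inequality, $\sum_jX_j\ge m\alpha-16k$ with conditional probability at least $3/4$. By Markov's inequality, $2\sum_j(Z_j-1)^2\le16k$ with conditional probability at least $3/4$. Therefore, with probability at least $e^{-8k}/2$,

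$$\Lambda(P^\star)\ge m\alpha-32k.\tag{5}$$

Both (4) and (5) hold with probability at least $e^{-8k}/4$. Substitute them into $\ell(\tilde P)+\Lambda(\tilde P)\ge\ell(P^\star)+\Lambda(P^\star)$ and use $k\le L$. ∎

**Lemma 7 (Bellman inequality).** *Let $v_t(s)=u_t(s,\pi_t)$. At every $(s,a)$,*

$$r+\gamma\,\mathbb E_{P^\star(\cdot|s,a)}v_t\le u_t+\kappa(1-\gamma)+3\cdot\mathbf 1_{U_t}+\frac5\kappa\big(\Delta_{P_t}+\Delta_{\hat P}\big).$$

*Proof.* Since $\kappa\le1/(4H)$, the function $\psi$ is concave, increasing and 2-Lipschitz on $[-H,1]$. Let

$$y=\mathbb E_{P_t(\cdot|s,a)}f_t(s',\pi_t)\in[0,1],\qquad y'=\mathbb E_{\hat P(\cdot|s,a)}g_t(s',\pi_t)\in[-H,0].$$

By concavity and $\psi(0)=0$,

$$\psi(f_t)+\mathbf 1_{U_t}\ge\psi(r+\gamma y)\ge(1-\gamma)\psi(Hr)+\gamma\psi(y)\ge r-\kappa(1-\gamma)+\gamma\psi(y),$$

$$\psi(g_t)+2\cdot\mathbf 1_{U_t}\ge\psi(\gamma y')\ge\gamma\psi(y').$$

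Lemma 10 in Appendix C, followed by Jensen's inequality over the next action, gives

$$\psi(y)+\psi(y')\ge\mathbb E_{P^\star(\cdot|s,a)}v_t-\frac5\kappa(\Delta_{P_t}+\Delta_{\hat P}).$$

Combining the three displays proves the lemma. ∎

**Proof of Theorem 1.** For $c$ large enough, (2) implies

$$n\ge\frac{5HCm}\kappa,\qquad3HC\xi\le\frac\epsilon4,\qquad\frac{200HB\omega L}n\le\max\Big\{\frac km,\frac{L^2}{m^2}\Big\}.\tag{6}$$

Condition on the event of Lemma 5.

*Pessimism.* We claim that in every round

$$mJ_t(P_t)-\ell(P_t)\le mJ_t(P^\star)-\ell(P^\star)+41L.\tag{7}$$

If $h_t\le L^2/m^2$, then $\hat P$ already satisfies this bound, because $\ell(\hat P)\ge\ell(P^\star)$ and $J_t(\hat P)-J_t(P^\star)\le\sqrt{h_t}$. Otherwise $h_t\le k/m$ by Lemma 6 and (6). Then by Lemma 2, some candidate satisfies the bound except with probability $\delta/(2T)$. So (7) holds in all rounds except with probability $\delta/2$.

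Now use $\psi(x)\le x$, then (7), Lemma 5(a) and $J_t(P^\star)\le V^{\pi_t}$:

$$d_0(v_t)\le J_t(P_t)-H\hat d_t(U_t)\le V^{\pi_t}+\frac{43L}m-\frac nm\Delta(P_t)-H\hat d_t(U_t).\tag{8}$$

*Comparison with a covered policy.* Let $\pi\in\Pi_C$. The flow equation, which also holds for history-dependent policies, gives

$$V^\pi-d_0(v_t)=H\,\mathbb E_{d^\pi}\big[r+\gamma\mathbb E_{P^\star(\cdot|s,a)}v_t-v_t(s)\big].$$

By Lemma 7 and $d^\pi\le C\rho$, this is at most

$$H\,\mathbb E_{d^\pi}[u_t-v_t]+\kappa+3HC\rho(U_t)+\frac{5HC}\kappa\big(\Delta(P_t)+\Delta(\hat P)\big).$$

By Lemma 5(c) and the definition of $U_t$, we have $3HC\rho(U_t)\le H\hat d_t(U_t)+3HC\xi$. By (6), we have $5HC/\kappa\le n/m$. The two negative terms in (8) therefore cancel their counterparts, leaving

$$V^\pi-V^{\pi_t}\le H\,\mathbb E_{d^\pi}[u_t-v_t]+\kappa+\frac{45L}m+3HC\xi\le H\,\mathbb E_{d^\pi}[u_t-v_t]+\frac{3\epsilon}4 .$$

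*Policy optimization.* The functions $u_t$ take values in $[-2H,1]$, an interval of length at most $3H$. The exponential weights bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) gives, at every $(s,a)$,

$$\frac1T\sum_t\big(u_t(s,a)-v_t(s)\big)\le3H\sqrt{\frac{\ln|\mathcal A|}{2T}}\le\frac\epsilon{4H}.\tag{9}$$

Averaging over $t$ proves the main claim.

In the first variant, the sample size ensures $h_t\le L^2/m^2$, so no refit is needed. In the second, (7) holds trivially and all terms involving $U_t$ vanish. Only the first condition in (6) is then used. ∎

## Appendix B. Proofs of the lower bounds

### B.1 A common template

Let $\theta=100\epsilon\le1/10$. The states are a start state $s_0$, a sink, a set $X$ of $N$ *contexts*, and a set $Y$ of *outcomes*. The actions are $0$ (safe) and $1$ (risky).

- At $s_0$, action 1 leads to a uniform context and action 0 leads to the sink.
- At a context $x$, action $a$ leads to a uniform context with probability $\gamma$. Otherwise the process *exits* to an outcome drawn from $q(\cdot|x,a)$.
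- Outcomes and the sink are absorbing. *Good* outcomes have reward $1-\gamma$, and all other rewards are zero.

The rank is at most $|Y|+2$. The behavior policy takes action 1 at $s_0$ with probability $2/C$, so $\rho(X)\le2/C$. It is uniform outside $X\cup\{s_0\}$.

Forcing action 1 at $s_0$ can only raise a policy's value, so we assume that output policies take it. Let $\nu^\pi$ be the occupancy of such a policy conditioned on $X\times\mathcal A$. It does not depend on $q$, and its marginal on $X$ is uniform. Summing over the exit time gives

$$V^\pi=\frac{\gamma^2}{1+\gamma}\,\mathbb E_{\nu^\pi}q(\text{good}\mid x,a).$$

In every instance, each context has a *right* action, whose probability of a good outcome exceeds that of the other action by a fixed gap $\Gamma$. Let $\mathrm{err}(\pi)$ be the $\nu^\pi$-probability of the wrong action. Since $\gamma\ge1/2$,

$$\max_{\pi'}V^{\pi'}-V^\pi\ge\Gamma\,\mathrm{err}(\pi)/6.\tag{10}$$

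The behavior policy will always take the right action with probability at least $1/2$. Consider the optimal policy that is uniform outside $X\cup\{s_0\}$. Its occupancy ratio is at most $C$ on $X\cup\{s_0\}$. The remaining occupancies are nonnegative linear functions of these, so this policy lies in $\Pi_C$.

### B.2 Proof of Theorem 3(a)

**The instances.** Set $k=\ln(100Q)$, $\iota=\ln(n/\epsilon)$, and

$$N=\lceil(n/\epsilon)^4\rceil,\qquad K=\Big\lfloor\min\Big\{\frac1{\theta^2},\frac L{3000\,\theta k\iota}\Big\}\Big\rfloor,\qquad t=\lceil40\theta Kk\rceil .$$

For $c_1$ large and $c_2$ small, the hypotheses give

$$K\ge1/\theta,\qquad2K+2\le L/\epsilon,\qquad\ln(5NK^2)\le8\iota,\qquad n\le10^{-5}HC\omega KL.\tag{11}$$

Let $Y=\{+,-\}\times[K]$. Outcomes with sign $+$ are good, and we call the second coordinate the *color*. The safe action has exit law $(1\mp\theta/2)/(2K)$ at $(\pm,i)$.

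Each context has a *type* $z(x)\in\{0,\dots,K\}$. The risky action has exit law $q_{z(x)}$, where

$$q_0(\pm,i)=\frac1{2K},\qquad q_j(\pm,i)=\frac{(1\mp\theta)\mathbf 1\{i\ne j\}}{2(K-1)}\quad(j\ge1).$$

The risky action is right exactly at type 0, and $\Gamma=\theta/4$. Since $K\ge1/\theta\ge10$,

$$q_j(y)>0\quad\Longrightarrow\quad\big|\ln(q_j(y)/q_0(y))\big|\le3\theta.\tag{12}$$

Draw the true types independently. Each is 0 with probability $1/2$, and otherwise uniform on $[K]$. The behavior policy takes the wrong action with probability $1/\omega$.

Let $\lambda$ be the law on types with mass $1-1/\omega$ at 0 and mass $1/(\omega K)$ at each other type. It is the posterior of $z(x)$ given only that the behavior policy took the risky action at $x$.

**The decoys.** Models of this form differ only on risky exits $(x,1,y)$. We therefore identify a query with the multiplicities $w(x,y)$ of these triples. A model with risky exit laws $q(\cdot|x)$ has *score*

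$$\sum_{x,y}w(x,y)\ln\frac{q(y|x)}{q_0(y)}.$$

Fix a set $X_1\subseteq X$ with $|X_1|\le n$, which will be the contexts logged with the risky action. For a query $w$, define the following.

- $S_1$ is the part of the score that comes from $X_1$.
- $F=\{(x,y):x\notin X_1,\ w(x,y)>0\}$. The query is *small* if $|F|\le4Kk$.
- $s^*$ is the largest value of $S_1$, possibly $-\infty$, such that $\Pr(S_1\ge s^*)\ge e^{-L/8}$ for independent types drawn from $\lambda$. Under that law, $\Pr(S_1>s^*)<e^{-L/8}$.

**Lemma 8 (Decoys).** *There is a fixed set of at most $e^{3L/4}$ models following the template with this property. For every $X_1$, every small query of size at most $Q$, and every type vector with $S_1\le s^*$, some model in the set scores at least as much as that type vector.*

*Proof.* Draw $\lfloor e^{L/2}\rfloor$ *base* type vectors independently from $\lambda^X$. Fix $X_1$ and a small query, and let $c_x\le K$ be the number of colors occurring in $F$ at $x$. A base vector gives positive probability to every pair in $F$ with probability

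$$\prod_x\Big(1-\frac{c_x}{\omega K}\Big)\ge e^{-2|F|/(\omega K)}\ge e^{-2k}.$$

Independently, it has $S_1\ge s^*$ with probability at least $e^{-L/8}$. It thus has both properties with probability at least $e^{-L/4}$. The probability that no base vector has both is at most $\exp(-e^{L/4}/2)$.

There are at most $(N+1)^n(2NK+1)^Q\le e^{16Q\iota}$ pairs $(X_1,w)$, and $16Q\iota<e^{L/4}/2$ for $c_1$ large. We may therefore fix base vectors that work for all of these pairs.

A *decoy* is a base model changed in two ways:

- At most $t$ contexts receive new types.
- A list of at most $t$ triples $(x,y,y')$ is chosen, in which the outcomes listed for any one context are distinct. At each listed context, the risky exit law is reset to $q_0$, and the mass of each $y'$ is moved to its $y$.

By (11), each base model yields at most $(5NK^2)^{2t}\le e^{16t\iota}\le e^{L/4}$ decoys.

Now take a type vector $z$ with $S_1\le s^*$, and a base vector with both properties above. The base vector scores at least as much as $z$ on $X_1$, and we leave it unchanged there.

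Call a context *heavy* if it has more than $K$ pairs in $F$. There are at most $4k\le t$ heavy contexts. Give them their types under $z$, so that the two scores agree on them.

Let $F'$ consist of the pairs of $F$ at the other contexts, and let $W$ be their total multiplicity. Select the $\lceil10\theta|F'|\rceil\le t$ pairs of largest multiplicity. Together they have multiplicity at least $10\theta W$. A context that is not heavy has at least as many unqueried outcomes as queried ones. We can therefore double the probability of each selected outcome using the mass of a distinct unqueried one.

By (12), this decoy scores at least $10\theta W\ln2-3\theta W\ge3\theta W$ on $F'$. Again by (12), $z$ scores at most $3\theta W$ there. ∎

Let $\mathcal M$ consist of the decoys and $P^\star$, so that $\ln|\mathcal M|\le L$. The oracle returns the first maximizer in a fixed order that places $P^\star$ last.

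**What the data reveals.** We modify the law of the data in two ways.

First, the contexts that occur as first coordinates are drawn without replacement. Second, we replace $\rho(\cdot\mid Y)$, which is an average of $N$ independent random probability vectors, by its mean over the types. The masses that $\rho$ gives to $s_0$, the sink, $X$ and $Y$ do not depend on the types. The joint law of types and data changes in total variation by at most $n^2/N+n\sqrt{2K/N}\le0.01$.

Let $X_1$ be the set of contexts logged with the risky action. Under the modified law, the types are independent given $\mathcal D$, with these posteriors:

- Outside $X_1$, each nonzero type has probability at least $1/(2K)$.
- On $X_1$, the density with respect to $\lambda^{X_1}$ is the product, over logged risky exits $(x,1,y)$, of $q_{z(x)}(y)/\mathbb E_\lambda q_z(y)$.

For a fixed $y$, the ratio $q_z(y)/q_0(y)$ equals 1 at $z=0$, vanishes for one type, and is within $4\theta$ of 1 for the others. Under $\lambda$, its mean is at least $3/4$ and its variance is at most $(1/K+16\theta^2)/\omega\le17/(\omega K)$. Each factor of the density therefore has second moment at most $1+31/(\omega K)$.

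By Markov's inequality, $\mathcal D$ contains at most $200n/(HC)$ exits with probability at least $0.99$. In that case, by (11), the density has second moment at most

$$\exp\Big(\frac{6200\,n}{HC\omega K}\Big)\le e^{L/16}.\tag{13}$$

**The oracle does not return the true model.** Fix such a dataset and the algorithm's random bits. Consider a *reference run* in which the oracle maximizes over the decoys alone. Its queries and its output are now fixed. The real run agrees with it unless $P^\star$ strictly beats every decoy on one of these queries.

For a query that is not small, this requires $P^\star$ to give positive probability to all of $F$. Since $\sum_xc_x\ge|F|/2$, the posterior probability of that event is at most

$$\prod_x\Big(1-\frac{c_x}{2K}\Big)\le e^{-|F|/(4K)}\le e^{-k}.$$

For a small query, Lemma 8 shows that it requires $S_1>s^*$. By Cauchy–Schwarz and (13), the posterior probability of that event is at most $(e^{L/16}e^{-L/8})^{1/2}\le e^{-k}$.

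The two runs therefore agree except with probability $Qe^{-k}=0.01$.

**The output is poor.** At the $N-n$ or more contexts where no action was logged, the right actions are independent fair coins given $\mathcal D$. The error of the reference output has conditional mean at least $0.49$ and variance at most $1/N$. It is therefore at least $1/3$ with probability at least $0.99$. By (10), the suboptimality is then at least $\theta/72>\epsilon$.

In total, the algorithm fails with probability at least $0.96$ on the random instance, and hence on some fixed instance. ∎

### B.3 Proof of Theorem 3(b)

Repeat the argument with $Y=\{+,-\}$, types $\{0,1\}$, $q_0(\pm)=1/2$ and $q_1(\pm)=(1\mp\theta)/2$. The rank is at most 4.

Every query consists of logged triples, so $F$ is empty and the base vectors alone prove Lemma 8. Each factor of the posterior density has second moment at most $1+2\theta^2/\omega$. The bound in (13) becomes $\exp(400n\theta^2/(HC\omega))\le e^{L/16}$. The rest of the proof is unchanged. ∎

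### B.4 Proof of Theorem 3(c)

This is a standard Assouad argument. Take $N=\lfloor L\rfloor$ and $Y=\{+,-\}$. At each context, the right action exits to the good outcome with probability $(1+\theta)/2$, and the other action does so with probability $(1-\theta)/2$. Let $\mathcal M$ contain all $2^N$ choices of right actions.

Let $\pi_b$ be uniform at contexts. Then $\rho$ is the same for all models. Changing the right action at one context changes the law of $\mathcal D$ by a KL divergence of at most $6n\theta^2/(HCN)\le0.02$. The total variation distance is thus at most $0.1$.

Under the uniform prior, $\mathbb E\,\mathrm{err}(\hat\pi)\ge0.45$, so $\Pr(\mathrm{err}(\hat\pi)\ge0.1)>1/3$. By (10) with $\Gamma=\theta$, the algorithm fails on this event. ∎

### B.5 Proof of Theorem 4

One-way functions give a pseudorandom function family $F_\sigma:\{0,1\}^b\to\{0,1\}$ with keys $\sigma\in\{0,1\}^b$ (Håstad et al., 1999; Goldreich et al., 1986).

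Use the template with $X=\{0,1\}^b$, one good outcome, and an *alarm* state labeled by each key. Alarm states lead directly to the sink. The exit laws are as follows.

- The safe action exits to the good outcome with probability $1-\theta/2$, and otherwise to the sink.
- In the model $P_\emptyset$, the risky action always exits to the good outcome.
- The model $P_\sigma$ differs from $P_\emptyset$ only at contexts with $F_\sigma(x)=1$. There, a risky exit goes to alarm $\sigma$ with probability $\theta$.

Each model has rank at most 4. In $P_\sigma$, the gap is $\Gamma=\theta/2$.

*Claim 1.* If a dataset contains a transition into alarm $\sigma$, then every model other than $P_\sigma$ has zero likelihood, so $P_\sigma$ is a maximizer. If it contains no transition into an alarm, then $P_\emptyset$ is a maximizer. Sampling and acting optimally require only evaluations of $F_\sigma$.

*Claim 2.* Play the risky action until exit in each episode. If this reaches an alarm with probability at least $\epsilon$, the key is revealed within $O(\ln(1/\delta)/\epsilon)$ episodes with probability $1-\delta$. Otherwise the always-risky policy is already $\epsilon$-optimal.

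*Claim 3.* Let $\pi_b$ take the wrong action with probability $1/\omega$. A sample contains an alarm state with probability at most $4\theta/(HC\omega)$. For $c_2$ small, $\mathcal D$ contains no alarm with probability at least $0.99$.

Suppose that a successful learner exists. Given oracle access to a function $F$, we build a distinguisher:

1. Generate $\mathcal D$ by simulating $\pi_b$, with $F$ in place of $F_\sigma$. Reject if $\mathcal D$ would contain an alarm. The key is never needed.
2. Run the learner to obtain $\hat\pi$.
3. Draw $(x,a)\sim\nu^{\hat\pi}$ by feeding $\hat\pi$ a geometric number of fresh uniform contexts.
4. Accept if $a$ is right at $x$ according to $F$.

Truncating the simulations at $b$ steps makes the time polynomial and changes probabilities negligibly.

If $F=F_\sigma$, success implies $\mathrm{err}(\hat\pi)\le0.12$ by (10). The acceptance probability is then at least $0.74\cdot0.88-o(1)\ge0.65-o(1)$. If $F$ is uniformly random, then except with negligible probability $F(x)$ is first queried in Step 4. The acceptance probability is then at most $1/2+o(1)$. This contradicts pseudorandomness. ∎

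## Appendix C. Auxiliary lemmas

The first lemma is a form of the Hellinger chain rule (Jayram, 2009; Foster et al., 2024). We include a proof for trials of random length.

**Lemma 9.** *Let $p$ and $q$ be the laws of a trial in $\hat P$ and in $P^\star$. Then $\mathrm{hel}(p,q)\le10\,\mathbb E_p\sum\Delta_{\hat P}(s,a)$, where the sum is over recorded transitions.*

*Proof.* Consider the tree of partial trials. At a node $v$, let $\Delta(v)$ be the squared Hellinger distance between the two laws of the next random draw. It is zero unless that draw is a transition. The sum of $\sqrt{pq}$ over the children of $v$ equals $\sqrt{p(v)q(v)}\,(1-\Delta(v)/2)$.

Cut each branch at the first node where $q(v)>4p(v)$. Trials end almost surely under both laws, so telescoping over the cut tree gives

$$\sum_{\text{leaves}}(\sqrt p-\sqrt q)^2=\sum_{\text{internal}}\sqrt{pq}\,\Delta\le2\sum_{\text{internal}}p\,\Delta .$$

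The complete trials below a cut node $v$ contribute at most $p(v)+q(v)\le5(\sqrt{p(v)}-\sqrt{q(v)})^2$ to $\mathrm{hel}(p,q)$. The other leaves are themselves complete trials. ∎

**Lemma 10 (Curvature absorbs variance).** *Let $\kappa\le1/(4H)$, let $v$ take values in $[-H,1]$, and let $p,q$ be distributions. Then*

$$\psi(p(v))\ge q(\psi\circ v)-5\,\mathrm{hel}(p,q)/\kappa .$$

*Proof.* Put $\Delta=\mathrm{hel}(p,q)$ and $\sigma^2=\mathrm{Var}_q(v)$. Multiply the identity $p-q=(\sqrt p-\sqrt q)^2+2\sqrt q(\sqrt p-\sqrt q)$ by $v-q(v)$ and sum. Cauchy–Schwarz gives $|p(v)-q(v)|\le2H\Delta+2\sigma\sqrt\Delta$.

The function $\psi$ is 2-Lipschitz on $[-H,1]$, and $\psi(q(v))=q(\psi\circ v)+\kappa\sigma^2$. Therefore

$$\psi(p(v))-q(\psi\circ v)\ge\kappa\sigma^2-4\sigma\sqrt\Delta-4H\Delta\ge-\frac{4\Delta}\kappa-\frac\Delta\kappa .\qquad∎$$

## Appendix D. More comparison to Rep-LCB

Rep-LCB measures coverage by the relative condition number, the least $C^\star$ such that $\mathbb E_{d^\pi}\phi^\star\phi^{\star\top}\preceq C^\star\,\mathbb E_\rho\phi^\star\phi^{\star\top}$. This can be smaller than $C$. A one-call variant of our algorithm improves the bound $H^4d^4\omega^2C^\star L/\epsilon^2$ in this measure too, given $C^\star$ as an input.

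**Proposition 11.** *Let $B=\sqrt{C^\star n/(\omega L)}$ and $b_t=\min\{1,\hat d_t/(B\hat\rho)\}$, with $b_t=1$ where $\hat\rho=0$. In Algorithm 1, skip the refits and let $u_t$ be the action-value function of $\pi_t$ in $\hat P$ with reward $r-2b_t$. Suppose that*

$$n\ge cH^2C^\star\big(H^2\omega L+d\ln3n\big)/\epsilon^2 .$$

*Then with probability at least $1-\delta$, we have $V^{\hat\pi}\ge V^\pi-\epsilon$ for every $\pi$ whose relative condition number is at most $C^\star$.*

*Proof.* Condition on the event of Lemma 5. For a bounded function $u$ on states, $\mathbb E_{P^\star(\cdot|s,a)}u$ is linear in $\phi^\star(s,a)$. Taking $u=1$ shows that $C^\star\ge1$. The flow equations and Jensen's inequality then give

$$d^\pi(u)^2\le(1-\gamma)d_0(u^2)+\gamma C^\star\,\mathbb E_\rho\mathbb E_{P^\star(\cdot|s,a)}u^2\le C^\star\rho(u^2).\tag{14}$$

Let $\beta_t=\hat d_t(b_t)$ and $f(s)=\max_a\mathrm{TV}(\hat P(\cdot|s,a),P^\star(\cdot|s,a))$, so that $f^2\le\bar\Delta_{\hat P}$. Pointwise, $\hat d_tf\le\hat d_tb_t+B\hat\rho f^2/4$. The simulation lemma gives $V^{\pi_t}_{\hat P}-V^{\pi_t}\le H\hat d_t(f)$. With $v_t=u_t(\cdot,\pi_t)$ and Lemma 5(b), we obtain

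$$d_0(v_t)\le V^{\pi_t}-H\beta_t+5HB\omega L/n .$$

Since $v_t\in[-2H,1]$, the flow equation for $\pi$ gives

$$V^\pi-d_0(v_t)\le H\,\mathbb E_{d^\pi}[u_t-v_t]+2Hd^\pi(b_t)+3H^2d^\pi(f).$$

By Lemma 5(c), $\rho(b_t^2)\le4\beta_t/B+\xi$. Hence (14) yields

$$2d^\pi(b_t)\le\beta_t+4C^\star/B+2\sqrt{C^\star\xi},\qquad d^\pi(f)\le\sqrt{2C^\star\omega L/n}.$$

The terms in $\beta_t$ cancel. Averaging over $t$ and using (9),

$$V^\pi-V^{\hat\pi}\le\epsilon/4+14H^2\sqrt{C^\star\omega L/n}+2H\sqrt{C^\star\xi}\le\epsilon.\qquad∎$$
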